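\documentclass[a4paper]{article}
\usepackage{fullpage,enumitem,amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumptions}{Assumptions}[section]

\def\Rset{\mathbb{R}}
\def\Cset{\mathbb{C}}
\def\one{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Extremality of the multi-rate mass transfer model for steady
nonlinear reactions among equivalent diffusive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a conservative solute, a diffusive network with one mobile zone is
equivalent to a star network, its {\em multi-rate mass transfer} (MRMT)
model. A nonlinear reaction destroys this equivalence. We study the sign of
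the resulting error at steady state, when the rate law is the same in all
the zones. For mass-action kinetics of order at least one in the limiting
reactants, we prove that the MRMT model has the largest consumption among
all the equivalent networks, of any size. For Monod kinetics with
half-saturation constant $K$, it has the smallest one when the mobile
concentration is at most $3K/5$. This lower bound persists up to $K$ for
networks with Damk\"ohler number at most one. For these nonlinear laws,
equality holds only for networks that reduce to a star by lumping. The first
result fails for power laws of any order below one, and the second one fails
at any concentration above $K$. For diffusive networks, the classical
segregation bound of reactor theory is thus replaced, in these cases, by a
bound that is attained.\\

\noindent {\bf Key-words.} Multi-rate mass transfer, reactive transport,
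compartmental systems, Stieltjes functions.\\

\noindent {\bf AMS subject classifications.} 93B17, 15B48, 92E20, 26A48, 76S05.
\end{abstract}

\section{Introduction}

In soils and fractured rocks, much of the chemical activity takes place in
stagnant water, which solutes reach by diffusion. The geometry of this
porosity is seldom known, and it is usually replaced by zones arranged in a
star (the MRMT model \cite{HG95}) or in series (the MINC model \cite{PN85}).
For a conservative solute nothing is lost in this replacement. Babey, de
Dreuzy and Casenave \cite{BDC15} reduced general structures to MRMT models.
Rapaport, Rojas-Palma, de Dreuzy and Ram\'irez \cite{RRDR16} proved that
every controllable network with one mobile zone has the input-output map of
a star and of a series, both with positive volumes and exchange
coefficients.

Since the equivalent star is a physical network, one can let a reaction run
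in its zones, and MRMT models are used in this way \cite{DSDCB09}. The
equivalence is however a linear change of coordinates, and it does not
commute with a nonlinear rate law. The reactivities of equivalent MRMT and
MINC models have been compared in \cite{DRBH13}, and simulations on other
structures are reported in \cite{BDG16}. The differences were found to be
moderate, which was related to the preservation of the first two moments of
the concentrations. To our knowledge, it has not been asked whether the
error has a {\em sign}: does the star occupy an extreme position among all
the networks that a tracer test cannot distinguish from it?

The closest general result that we know belongs to reactor theory. Among the
flow patterns with a given residence time distribution, complete segregation
gives the largest conversion for a convex rate and the smallest for a
concave rate, and maximum mixedness gives the opposite extreme
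\cite{D58,Z59,CBA72}. These bounds ignore the symmetry of diffusive
exchanges. We show that, with this symmetry, the segregated reactor can be
replaced by the MRMT model for mass-action kinetics of order at least one
(Theorem \ref{ThMA}) and for Monod kinetics at low enough concentration
(Theorem \ref{ThMonod}). The new bounds are the best possible, because the
star belongs to the class under study. Convexity alone does not imply them
(Theorem \ref{ThSharp}).

More precisely, we consider $n\geq 2$ zones of volumes $V_i>0$, with
exchange coefficients $d_{ij}=d_{ji}\geq 0$. Zone $1$, the {\em mobile
zone}, is crossed by a flow $Q$ with inlet concentration $S_{in}>0$. The
other zones are {\em immobile}. We choose the units so that $Q=V_1=1$, and
add to the model of \cite{RRDR16} a consumption rate $f$:
\begin{equation}\label{model}
\begin{aligned}
\dot S_1&=S_{in}-S_1+\sum_{j\neq 1}d_{1j}(S_j-S_1)-f(S_1),\\
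\dot S_i&=\sum_{j\neq i}\frac{d_{ij}}{V_i}(S_j-S_i)-f(S_i),\qquad i=2,\dots,n .
\end{aligned}
\end{equation}
The output is $S_1$, and $S_{out}$ denotes its value at steady state. The
following assumptions hold throughout.

\begin{assumptions}
The graph whose edges are the pairs $\{i,j\}$ with $d_{ij}>0$ is connected.
The function $f$ is continuous and strictly increasing on $\Rset_+$, with
$f(0)=0$.
\end{assumptions}

Sections \ref{secPrelim} and \ref{secRates} express the problem as a
comparison between a matrix and a diagonal matrix. Mass-action and Monod
kinetics are treated in Sections \ref{secMA} and \ref{secMonod}. Section
\ref{secSharp} shows that restrictions on the order and on the concentration
are necessary. We end with examples and with the cases that remain open.

\section{Notations and preliminary results}
\label{secPrelim}

Vectors and matrices are indexed by the immobile zones $2,\dots,n$.
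\begin{itemize}
\item We put $\la x,y\ra=\sum_{i\geq 2}V_ix_iy_i$. Self-adjointness, and the
order $\preceq$ between self-adjoint matrices, refer to this scalar product.
\item $\one$ is the vector of ones. Inequalities between vectors, and
functions of vectors, are taken entrywise. Functions of matrices are taken
in the spectral sense.
\item We put $b_i=d_{1i}/V_i$ and
\[
(Lx)_i=b_ix_i+\sum_{j\geq 2,\ j\neq i}\frac{d_{ij}}{V_i}(x_i-x_j),
\]
so that $L\one=b$. In the notation of \cite{RRDR16}, $L=-\tilde A$.
\item A {\em block} is a connected component of the graph once the mobile
zone is removed.
\end{itemize}
Each block contains a zone with $b_i>0$. The matrix $L$ is self-adjoint, and
it is positive definite because
$\la x,Lx\ra=\sum_i d_{1i}x_i^2+\sum_{i<j}d_{ij}(x_i-x_j)^2$. Its
off-diagonal entries are non-positive. Hence, for $t>0$ and any non-negative
diagonal matrix $D$, the entries $(i,j)$ of $e^{-tL}$ and $(L+D)^{-1}$ are
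positive when $i$ and $j$ lie in the same block, and zero otherwise. One has
also $e^{-tL}\one\leq\one$.

\begin{lemma}\label{lemSteady}
For any $c>0$, the equation
\begin{equation}\label{steady}
L(c\one-S)=f(S)
\end{equation}
has a unique non-negative solution, and $0<S_i<c$ for all $i$. The {\em
consumption} of the immobile zones,
\[
R(c)=\la\one,f(S)\ra ,
\]
is continuous and non-decreasing. System \eqref{model} has a unique
non-negative steady state, and $S_{out}$ is the root of
$c+f(c)+R(c)=S_{in}$.
\end{lemma}

\begin{proof}
Extend $f$ by $0$ on $\Rset_-$. Equation \eqref{steady} characterizes the
minimum of the strictly convex and coercive function
$\frac12\la c\one-S,L(c\one-S)\ra+\sum_iV_i\int_0^{S_i}f$, so it has a unique
solution. If $Lx+f(x)\leq Ly+f(y)$, then $(L+D)(y-x)\geq 0$ for a
non-negative diagonal matrix $D$ of difference quotients of $f$, and thus
$x\leq y$. This comparison gives $0\leq S\leq c\one$, and
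$S(c)\leq S(c')\leq S(c)+(c'-c)\one$ for $c<c'$. In the same way
$(L+D)S=cb$ for some $D$, whence $S>0$ and $c\one-S=L^{-1}f(S)>0$. Finally,
the steady equations of \eqref{model} amount to \eqref{steady} with $c=S_1$,
together with the mass balance $c+f(c)+R(c)=S_{in}$, whose left side
increases continuously from $0$ to $+\infty$.
\end{proof}

Let $\lambda_\ell$ be the distinct eigenvalues of $L$ whose eigenspaces are
not orthogonal to $\one$, and let $\mu_\ell>0$ be the squared norms of the
projections of $\one$ on these eigenspaces. Without reaction, the transfer
function from $S_{in}$ to $S_1$ is
\[
T(s)=\frac{1}{1+s+sY(s)},\qquad
Y(s)=\la\one,L(L+s)^{-1}\one\ra=\sum_\ell\frac{\mu_\ell\lambda_\ell}{\lambda_\ell+s}.
\]
Two networks are called {\em equivalent} when they have the same $T$, that
is, the same pairs $(\lambda_\ell,\mu_\ell)$.

\begin{defi}
The {\em MRMT model} of a network is the equivalent star whose immobile
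zones have volumes $\mu_\ell$ and exchange only with the mobile zone, with
coefficients $\mu_\ell\lambda_\ell$. Its consumption and its steady output
are denoted by $R^\star(c)$ and $S_{out}^\star$.
\end{defi}

For a controllable network, this is the star constructed in \cite{RRDR16}.
We shall not assume controllability. Since $c\mapsto c+f(c)+R^\star(c)$ is
strictly increasing, Lemma \ref{lemSteady} gives
\begin{equation}\label{sign}
\operatorname{sign}\big(S_{out}-S_{out}^\star\big)
=\operatorname{sign}\big(R^\star(S_{out})-R(S_{out})\big).
\end{equation}
It is therefore enough to compare $R$ and $R^\star$ at a fixed mobile
concentration $c$.

\section{About apparent exchange rates}
\label{secRates}

Fix $c>0$. For $\lambda>0$, let $\omega(\lambda)$ be the root in $(0,c)$ of
\[
\lambda\,\omega=f(c-\omega),
\]
and put $g(\lambda)=\lambda\omega(\lambda)$. These are the concentration
deficit and the consumption per unit volume of a zone that exchanges only
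with the mobile one, at rate $\lambda$. For the solution $S$ of
\eqref{steady}, we define the positive vectors
\[
w=c\one-S,\qquad r=f(S)=Lw,
\]
and the diagonal matrix $\Lambda$ of the {\em apparent rates}
$\Lambda_i=r_i/w_i$. Then $w_i=\omega(\Lambda_i)$, so that
\begin{equation}\label{RR}
R(c)=\la\one,g(\Lambda)\one\ra,\qquad
R^\star(c)=\sum_\ell\mu_\ell\,g(\lambda_\ell)=\la\one,g(L)\one\ra .
\end{equation}

\begin{defi}
A network is {\em lumpable} when $b$ is constant on each block.
\end{defi}

In such a network each block behaves as a single zone of a star, and there
are at most as many rates $\lambda_\ell$ as blocks. A minimal representation
has $n-1$ rates, so it is lumpable only if it is a star. A MINC network with
at least two immobile zones is never lumpable.

\begin{lemma}\label{lemLump}
If the network is lumpable, then $R=R^\star$ for every $f$. If $w$ is
constant on each block, for one $f$ and one $c$, then the network is
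lumpable.
\end{lemma}

\begin{proof}
On vectors that are constant on each block, $L$ acts as $\diag(b)$. If the
network is lumpable, these vectors form an invariant subspace. Hence
$w=\omega(b)$ solves \eqref{steady}, and $r=g(b)=g(L)\one$. Conversely, if
$w$ is constant on each block, so is $b_i=r_i/w_i=f(c-w_i)/w_i$.
\end{proof}

We recall the classical ground state (or Picone) identity, see for instance
\cite{KLW21}.

\begin{lemma}\label{lemPicone}
Let $Z$ be self-adjoint, $x>0$ and $D=\diag\big((Zx)_i/x_i\big)$. For any
vector $y$,
\[
\la y,(Z-D)y\ra=-\sum_{i<j}V_iZ_{ij}\,x_ix_j
\Big(\frac{y_i}{x_i}-\frac{y_j}{x_j}\Big)^2 .
\]
\end{lemma}

\begin{proof}
The left side is $\sum_{i\neq j}V_iZ_{ij}(y_iy_j-y_i^2x_j/x_i)$. Group the
terms $(i,j)$ and $(j,i)$, using $V_iZ_{ij}=V_jZ_{ji}$.
\end{proof}

With $Z=L$ and $x=w$, one obtains $\Lambda\preceq L$, whatever the rate law.
We need the following quantitative consequence.

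\begin{prop}\label{propGap}
For $s>0$, put $E(s)=Y(s)-\sum_iV_i\Lambda_i/(\Lambda_i+s)$. Then
$E(s)\geq 0$. If $E$ vanishes at two distinct points, the network is
lumpable.
\end{prop}

\begin{proof}
Let $y=s(L+s)^{-1}\one$. From $Ly=s(\one-y)$ one gets
\[
sY(s)=s\la\one,\one-y\ra=\la y,Ly\ra+s\la\one-y,\one-y\ra .
\]
Apply Lemma \ref{lemPicone} to $\la y,(L-\Lambda)y\ra$, and complete the
square in $\Lambda_iy_i^2+s(1-y_i)^2$. This gives
\[
sE(s)=\sum_{i<j}d_{ij}w_iw_j\Big(\frac{y_i}{w_i}-\frac{y_j}{w_j}\Big)^2
+\sum_iV_i(\Lambda_i+s)\Big(y_i-\frac{s}{\Lambda_i+s}\Big)^2\geq 0 .
\]
If $E(s)=0$, then $y_i/w_i=s/(r_i+sw_i)$ is constant on each block. If this
holds for two values of $s$, then $w$ is constant on each block, and Lemma
\ref{lemLump} applies.
\end{proof}

\section{Comparison for mass-action kinetics}
\label{secMA}

\begin{defi}
A {\em mass-action rate of order $p$} is a function
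\begin{equation}\label{MA}
f(S)=k\,S^p\prod_{l=1}^N(S+e_l)^{p_l},
\end{equation}
where $N\geq 0$ and $k,p,p_l,e_l$ are positive real numbers.
\end{defi}

This form covers an irreversible reaction between any number of solutes,
with a power-law rate, provided that the solutes share the coefficients
$d_{ij}$. Indeed, divide each concentration by its stoichiometric
coefficient. The differences between these reduced concentrations are
conservative, so at steady state they equal their inlet values in every
zone. One then obtains \eqref{MA}, where $S$ is the smallest reduced
concentration, $p$ is the total order of the limiting reactants, and the
$e_l$ are the excesses of the others. For an elementary reaction, one always
has $p\geq 1$.

We recall the characterization of Stieltjes functions
\cite[Chapter 7]{SSV12}.

\begin{prop}\label{propStieltjes}
Let $\omega$ be holomorphic on $\Cset\setminus(-\infty,0]$, positive on
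$(0,+\infty)$, and such that $\im\lambda\cdot\im\omega(\lambda)\leq 0$. Then
\[
\omega(\lambda)=\frac{a_0}{\lambda}+a_1+\int_{(0,+\infty)}\frac{d\nu(s)}{\lambda+s}
\]
for some numbers $a_0,a_1\geq 0$ and a non-negative measure $\nu$.
\end{prop}

For $N=0$, the next lemma is a reformulation of M{\l}otkowski's theorem that
Fuss--Catalan numbers are moments of a positive measure \cite{M10}, which
Liu and Pego proved again with Pick functions \cite{LP16}. We give a proof
for any $N$.

\begin{lemma}\label{lemNu}
Let $f$ be a mass-action rate of order $p\geq 1$, and let $c>0$. There is a
finite positive measure $\nu$ on $(0,+\infty)$ such that
\[
\omega(\lambda)=\int\frac{d\nu(s)}{\lambda+s},\qquad\lambda>0 .
\]
Its support has at least two points, unless $f$ is linear.
\end{lemma}

\begin{proof}
On $\Omega=\Cset\setminus\big((-\infty,0]\cup[c,+\infty)\big)$ define, with
principal logarithms,
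\[
\Phi(z)=\log z-\log k-p\log(c-z)-\sum_lp_l\log(c+e_l-z).
\]
On $(0,c)$, $\Phi$ has a positive derivative, takes all real values, and
satisfies $\Phi(\omega(\lambda))=-\log\lambda$. Off the real axis, the
imaginary part of each non-constant term has the sign of $\im z$. Since
$p\geq 1$, it follows that
\[
|\im\Phi(z)|\geq|\arg z|+|\arg(c-z)|=\pi-\vartheta(z),
\]
where $\vartheta(z)$ is the angle under which the segment $[0,c]$ is seen
from $z$.

Let $\Sigma$ be the strip $\{|\im\zeta|<\pi\}$. If $\Phi(z)$ stays in a
compact subset of $\Sigma$, then $\vartheta(z)$ is bounded away from $0$.
This confines $z$ to a bounded region whose closure meets $\partial\Omega$
only at $0$ and $c$, and $|\re\Phi|$ tends to infinity at these two points.
So $\Phi:\Phi^{-1}(\Sigma)\to\Sigma$ is a proper holomorphic map, and it
takes every value the same number of times, counted with multiplicity. A
real value is taken exactly once. The map is therefore biholomorphic.

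The formula $\omega(\lambda)=\Phi^{-1}(-\log\lambda)$ now extends $\omega$ to
$\Cset\setminus(-\infty,0]$, with $\im\lambda\cdot\im\omega(\lambda)\leq 0$,
and Proposition \ref{propStieltjes} applies. The bounds $\omega<c$ and
$\lambda\omega<f(c)$ on $(0,+\infty)$ force $a_0=a_1=0$ and show that $\nu$
is finite. Finally, if $\nu=\nu_0\delta_s$, then
$f(c-\omega)=\lambda\omega=\nu_0-s\omega$ for all $\omega\in(0,c)$, and $f$
is linear.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{ThMA}
Let $f$ be a mass-action rate of order $p\geq 1$. For every network, every
$c>0$ and every $S_{in}>0$, one has
\[
R(c)\leq R^\star(c)\qquad\mbox{and}\qquad S_{out}\geq S_{out}^\star .
\]
If $f$ is linear or the network is lumpable, these are equalities. In all
other cases they are strict.
\end{theorem}

\begin{proof}
By \eqref{RR} and Lemma \ref{lemNu},
\begin{equation}\label{gap}
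R^\star(c)=\int Y(s)\,d\nu(s),\qquad R^\star(c)-R(c)=\int E(s)\,d\nu(s),
\end{equation}
and $E\geq 0$ by Proposition \ref{propGap}. In case of equality, the
continuous function $E$ vanishes on the support of $\nu$. If $f$ is not
linear, this support has at least two points, so the network is lumpable.
Conversely, lumpable networks give equality by Lemma \ref{lemLump}, and for
$f(S)=kS$ one has $R(c)=kcY(k)=R^\star(c)$. The statements on the outputs
follow from \eqref{sign}.
\end{proof}

\begin{remark}\label{remBimol}
For a bimolecular rate $f(S)=kS(S+e)$ with $e\geq 0$, the function $\omega$
solves a quadratic equation and $\nu$ is a multiple of a semicircle law. The
optimal bound is then read directly on the tracer response:
\[
R^\star(c)=\frac{1}{2\pi k}\int_{s_-}^{s_+}Y(s)\sqrt{(s_+-s)(s-s_-)}\,ds,
\qquad s_\pm=k\big(\sqrt{c+e}\pm\sqrt c\big)^2 .
\]
Moreover $R(c)\geq\frac34R^\star(c)$. Indeed, with $s_0=f(c)/c$, one has
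$R(c)=\la b,w\ra=\la(L+s_0)^{-1}b,\,r+s_0w\ra$, and
$r_i+s_0w_i=f(c)-kS_i(c-S_i)$ lies between $\frac34f(c)$ and $f(c)$. So the
consumption of every equivalent network lies between $\frac34f(c)Y(s_0)$ and
$f(c)Y(s_0)$.
\end{remark}

\section{Comparison for Monod kinetics}
\label{secMonod}

We now take $f(S)=kS/(K+S)$, with $k,K>0$. Here $\omega$ has non-real branch
points, so the previous argument does not apply. We shall use Lemma
\ref{lemPicone} again, but for a suitable function of $L$ instead of $L$
itself.

The entries of $\tau=L^{-1}\one$ are the mean times needed to reach the
mobile zone. We define the {\em Damk\"ohler number} as
\[
Da=\frac{f(c)}{c}\max_i\tau_i .
\]
Until Theorem \ref{ThMonod}, we divide $w$ and $\omega$ by $c$, the
quantities $r,R,R^\star$ by $f(c)$, and $L$ by $f(c)/c$. Then
$Da=\max_i\tau_i$, and \eqref{steady} becomes
\begin{equation}\label{monod}
r=Lw,\qquad w_i+r_i-\theta w_ir_i=1,\qquad 0<w_i<1,\qquad
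\theta=\frac{c}{K+c}.
\end{equation}
We assume $c\leq K$ and put
\[
a=1-2\theta\in[0,1),\qquad\beta=\sqrt{1-a^2},\qquad
H(\lambda)=\sqrt{(\lambda+a)^2+\beta^2},\qquad F=LH(L)^{-1}.
\]
The matrix $F$ is positive definite. We also introduce the vectors
\[
\xi=\frac{\one-\theta w}{\sqrt{1-\theta}},\qquad
\eta=\frac{\one-\theta r}{\sqrt{1-\theta}},\qquad
m=\frac{\xi+\eta}{4}+\frac{\one}{2}.
\]
By \eqref{monod}, one has $\xi_i\eta_i=1$ and
$\sqrt{1-\theta}<\xi_i<1/\sqrt{1-\theta}$. Therefore
\begin{equation}\label{eps}
1\leq m_i\leq 1+\varepsilon,\qquad
\varepsilon=\frac{(1-\sqrt{1-\theta})^2}{4\sqrt{1-\theta}} .
\end{equation}

\begin{lemma}\label{lemIdentity}
With $\delta=w-\omega(L)\one$, one has
\[
R-R^\star=\frac{1-\theta}{\theta}\Big(\la\one,F\one\ra-\la\xi,F\eta\ra\Big)
+\theta\la\delta,LF\delta\ra .
\]
\end{lemma}

\begin{proof}
The number $\omega(\lambda)$ is the smaller root of
$1-(1+\lambda)\omega+\theta\lambda\omega^2=0$. The discriminant is
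$H(\lambda)^2$, so $1+\lambda-2\theta\lambda\omega(\lambda)=H(\lambda)$. Let
\[
q=\la\one,F\one\ra-\la\one,F(I+L)w\ra+\theta\la w,FLw\ra .
\]
Substitute $w=\omega(L)\one+\delta$. The terms without $\delta$ cancel, and
there remains
\[
q=-\la\one,FH(L)\delta\ra+\theta\la\delta,LF\delta\ra
=-(R-R^\star)+\theta\la\delta,LF\delta\ra .
\]
On the other hand, expanding $\la\one-\theta w,F(\one-\theta r)\ra$ gives
$\theta q=(1-\theta)\big(\la\xi,F\eta\ra-\la\one,F\one\ra\big)$.
\end{proof}

A function of $\lambda>0$ is {\em completely monotone} when it is the Laplace
transform of a non-negative measure on $\Rset_+$. Such functions are stable
under products and under convergent sums with non-negative coefficients.

\begin{lemma}\label{lemP}
Let $0\leq\gamma<1$ satisfy $\gamma\beta\leq a$. The matrix
$P=(F+\gamma I)^{-1}$ has non-negative entries, and $P_{ij}>0$ when $i$ and
$j$ lie in the same block.
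\end{lemma}

\begin{proof}
One has $P=\chi(L)$, where $\chi=H/(\lambda+\gamma H)$ is not constant. In
view of the signs of the entries of $e^{-tL}$, it is enough to show that
$\chi$ is completely monotone. Put $\sigma=(\lambda+a)/\beta$ and
$z=\sqrt{\sigma^2+1}-\sigma\in(0,1)$, so that $2\sigma=z^{-1}-z$ and
$2H/\beta=z^{-1}+z$. Then
\[
\chi=\frac{1+z^2}{1+\gamma-2(a/\beta)z-(1-\gamma)z^2}
=\frac{1+z^2}{(1+\gamma)(1-\kappa z)(1+\rho z)},
\]
with $\kappa,\rho>0$ and $\kappa\rho=(1-\gamma)/(1+\gamma)\leq 1$. The
denominator is non-positive at $z=1$, hence $\kappa\geq 1\geq\rho$. For
$\lambda>0$ one has $\chi>0$, hence $\kappa z<1$. Partial fractions give
\[
(1+\gamma)\chi=1+\frac{\kappa-\rho}{2\sigma}
+\frac{1+\kappa^2}{\kappa+\rho}\Big(\frac{z}{1-\kappa z}-\frac{1}{2\sigma}\Big)
+\frac{1+\rho^2}{\kappa+\rho}\Big(\frac{1}{2\sigma}-\frac{z}{1+\rho z}\Big).
\]
The function $1/\sigma$ is completely monotone. We show that both
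parentheses are so too.

For the first one, let
\[
\psi=\tfrac12\log(1+\sigma^{-2})=\int_0^\infty e^{-\sigma t}\,\frac{1-\cos t}{t}\,dt,
\qquad y=\frac{z}{1-z}=\frac{1+z}{2\sigma}.
\]
Then $y-\frac{1}{2\sigma}=\frac12(e^\psi-1)$ is completely monotone, and so
is $y$. As $(\kappa-1)y<1$, one can write
\[
\frac{z}{1-\kappa z}-\frac{1}{2\sigma}
=\Big(y-\frac{1}{2\sigma}\Big)+\sum_{l\geq 2}(\kappa-1)^{l-1}y^l ,
\]
which is completely monotone.

For the second one, consider the bounded operator $M$ on real
square-summable sequences given by $(Mx)_0=\frac12(x_1+\rho x_0)$ and
$(Mx)_l=\frac12(x_{l+1}-x_{l-1})$ for $l\geq 1$. Its quadratic form is
$\rho x_0^2/2\geq 0$, so $e^{-tM}$ is a contraction for $t\geq 0$. The
solution of $(\sigma+M)x=(1,0,0,\dots)$ is $x_l=2z^{l+1}/(1+\rho z)$.
Therefore
\[
\frac{1}{2\sigma}-\frac{z}{1+\rho z}
=\frac12\int_0^\infty e^{-\sigma t}\big(1-(e^{-tM})_{00}\big)\,dt ,
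\]
and the integrand is non-negative.
\end{proof}

\begin{lemma}\label{lemX}
Assume that $c\leq 3K/5$, or that $c\leq K$ and $Da\leq 1$. There is a number
$\gamma$ as in Lemma \ref{lemP} such that $(F+\gamma I)m>0$.
\end{lemma}

\begin{proof}
We use the following facts on Bessel functions \cite[Chapters 9 and
29]{AS64}. The Laplace transform of $J_0$ is $(1+\lambda^2)^{-1/2}$, and one
has $J_0'=-J_1$ and $J_0^2+2J_1^2\leq 1$. Furthermore $J_0\geq 0$ on
$[0,2.4]$, $J_0\geq-0.27$ on $[0,3]$ and $J_0\geq-0.41$ on $\Rset_+$.

Thus $1/H$ is the Laplace transform of $h(t)=e^{-at}J_0(\beta t)$, and
\begin{equation}\label{Fint}
F=\int_0^\infty h(t)Le^{-tL}dt=I+\int_0^\infty h'(t)e^{-tL}dt,\qquad
|h'(t)|\leq e^{-at}\sqrt{\frac{1+a^2}{2}} .
\end{equation}
The last bound is the Cauchy--Schwarz inequality for $aJ_0+\beta J_1$.

Suppose first that $c\leq 3K/5$, that is $\theta\leq 3/8$ and $a\geq 1/4$.
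Take $\gamma=1/4$. Since $at\geq\beta t/4$, one has
\[
h\geq-\max\big(0.27\,e^{-0.6},\,0.41\,e^{-0.75}\big)\geq-0.2 .
\]
The vector $Le^{-tL}\one=e^{-tL}b$ is non-negative and its integral is
$\one$, so $(F\one)_i\geq-0.2$. Next, $\varepsilon\leq 0.014$ and
$\int_0^\infty|h'|\leq\sqrt{17/2}<3$. From \eqref{eps}, \eqref{Fint} and
$e^{-tL}\one\leq\one$ we get $(F(m-\one))_i\geq-3\varepsilon\geq-0.042$.
Hence each entry of $(F+\gamma I)m$ is at least $0.25-0.2-0.042>0$.

In the remaining case, $0\leq a<1/4$ and $\tau\leq\one$. Take $\gamma=0$. Now
$|h'|\leq 3/4$ and $\varepsilon\leq 0.04$, and \eqref{Fint} gives
$(Fm)_i\geq 1-\frac34(1+\varepsilon)\tau_i>0$.
\end{proof}

\begin{prop}\label{propMonod}
Under the hypotheses of Lemma \ref{lemX}, one has
$\la\xi,F\eta\ra\leq\la\one,F\one\ra$. Equality implies that the network is
lumpable.
\end{prop}

\begin{proof}
Let $x=(F+\gamma I)m>0$, so that $Px=m$, and let $D=\diag(m_i/x_i)$. Lemmas
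\ref{lemP} and \ref{lemPicone} give $P\preceq D$. Both matrices are positive
definite, so $D^{-1}\preceq P^{-1}$, which means
\[
\diag\big((Fm)_i/m_i\big)\preceq F .
\]
We test this inequality on $v=(\xi-\eta)/4$. From $\xi_i\eta_i=1$ one gets
$v_i^2=m_i(m_i-1)$, and therefore
\[
0\leq\la v,(P^{-1}-D^{-1})v\ra=\la v,Fv\ra-\la m-\one,Fm\ra
=\tfrac14\big(\la\one,F\one\ra-\la\xi,F\eta\ra\big).
\]
In case of equality, $P^{-1}v=D^{-1}v$, and this vector $y$ satisfies
$(P-D)y=0$. By Lemmas \ref{lemPicone} and \ref{lemP}, the ratio
$y_i/x_i=v_i/m_i=(\xi_i-1)/(\xi_i+1)$ is constant on each block. So is $w$,
and Lemma \ref{lemLump} applies.
\end{proof}

The matrix $LF$ is positive definite. Lemmas \ref{lemIdentity} and
\ref{lemLump}, Proposition \ref{propMonod} and \eqref{sign} thus give the
main result of this section, which we state in the original units.

\begin{theorem}\label{ThMonod}
Let $f(S)=kS/(K+S)$. Consider a network and a concentration $c>0$ such that
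\begin{enumerate}[label=\roman*.]
\item $c\leq 3K/5$, or
\item $c\leq K$ and $Da\leq 1$.
\end{enumerate}
Then $R(c)\geq R^\star(c)$, with equality if and only if the network is
lumpable. In particular, $S_{out}\leq S_{out}^\star$ for every network when
$S_{in}\leq 3K/5$.
\end{theorem}

\section{Necessity of restrictions on the kinetics}
\label{secSharp}

A weak link between two zones of a star provides a simple test. For $f$ of
class $C^3$ on $(0,+\infty)$, we define
\[
\Psi(S)=\frac{f(S)^3f''(S)}{\big(f(S)+(c-S)f'(S)\big)^3},\qquad 0<S\leq c .
\]

\begin{prop}\label{propTest}
If $\Psi'(\bar S)\neq 0$ for some $\bar S\in(0,c)$, there is a network with
two immobile zones for which $R^\star(c)-R(c)$ is non-zero and has the sign
of $\Psi'(\bar S)$. Its times $\tau_i$ can be taken arbitrarily close to
$(c-\bar S)/f(\bar S)$.
\end{prop}

\begin{proof}
Choose $S_2\neq S_3$ in an interval around $\bar S$ where $\Psi'$ keeps its
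sign, and define $w,r,\Lambda$ from them as in Section \ref{secRates}. Take
$V_2=V_3=1$ and
\[
L_\alpha=\Lambda+\alpha\,\zeta\zeta^t,\qquad\zeta=(1/w_2,\,-1/w_3)^t .
\]
For small $\alpha>0$, this symmetric matrix has negative off-diagonal entries
and positive row sums, so it is the matrix of a network. Since
$L_\alpha w=r$, the consumption $R(c)=r_2+r_3$ does not depend on $\alpha$.
It equals $R^\star(c)=\la\one,g(L_\alpha)\one\ra$ at $\alpha=0$. By the
formula for the derivative of a matrix function \cite[Theorem V.3.3]{B97},
\[
\frac{dR^\star}{d\alpha}\Big|_{\alpha=0}
=\frac{g'(\Lambda_2)}{w_2^2}+\frac{g'(\Lambda_3)}{w_3^2}
-\frac{2}{w_2w_3}\,\frac{r_2-r_3}{\Lambda_2-\Lambda_3}
=\phi'(t_2)+\phi'(t_3)-2\,\frac{\phi(t_2)-\phi(t_3)}{t_2-t_3},
\]
where $t_i=1/\Lambda_i$ and $\phi(t)=1/g(1/t)$. This number is positive if
$\phi'$ is strictly convex between $t_2$ and $t_3$, and negative if $\phi'$
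is strictly concave. In terms of $S$, one has $t=(c-S)/f(S)$ and
$\phi=1/f(S)$, whence
\[
\phi'=\frac{f'}{f+(c-S)f'},\qquad\phi''=-\Psi(S).
\]
As $dt/dS<0$, $\phi'''$ has the sign of $\Psi'$. This proves the first
claim. The second one holds because $\tau_i\to t_i$ when $\alpha\to 0$.
\end{proof}

\begin{theorem}\label{ThSharp}
The following situations occur in networks with two immobile zones.
\begin{enumerate}[label=\roman*.]
\item For $f(S)=kS^p$ with $0<p<1$ and any $c>0$, one can have
$R(c)>R^\star(c)$. If $p<1/2$, one can also have $R(c)<R^\star(c)$.
\item For Monod kinetics and any $c>K$, both strict inequalities occur, and
$R(c)<R^\star(c)$ occurs with arbitrarily small $Da$.
\item For the strictly convex rate $f(S)=S-1+e^{-S}$ and any $c\geq 4$, one
can have $R(c)>R^\star(c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Proposition \ref{propTest}. In case i,
$\Psi=kp(p-1)S^{p+1}\big(pc+(1-p)S\big)^{-3}$, so $\Psi'$ has the sign of
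$(1-p)(2-p)S-p(p+1)c$. This is negative near $S=0$, and it equals $(2-4p)c$
at $S=c$.

In case ii, $\Psi=-2kK\,S^3(S^2+Kc)^{-3}$, so $\Psi'$ has the sign of
$S^2-Kc$, which changes in $(0,c)$. Taking $\bar S$ close to $c$ makes
$\Psi'(\bar S)$ positive and $Da$ small.

In case iii, $\Psi'(c)$ has the sign of
$(3f'f''+ff''')(c)=e^{-c}(4-c-4e^{-c})<0$, and we take $\bar S$ close to $c$.
\end{proof}

\section{Examples and discussion}

We use the MINC network with $V_2=V_3=1$, $d_{12}=3$ and $d_{23}=2$, for
which
\[
L=\begin{bmatrix}5&-2\\-2&2\end{bmatrix}.
\]
Its MRMT model has rates $1$ and $6$, with volumes $9/5$ and $1/5$.

\subsection{Example 1}

Take $f(S)=S^2$ and $c=32/3$. The solution of \eqref{steady} is $S_2=4$,
$S_3=2$, so that
\[
R(c)=20,\qquad R^\star(c)=\tfrac95\,g(1)+\tfrac15\,g(6)\approx 20.30 .
\]
To compare with \cite{D58,Z59}, we view the immobile zones as a reactor fed
at concentration $c$. Its residence time density is proportional to
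$\la b,e^{-tL}b\ra$, and the segregation bound is
\[
\sum_\ell\mu_\ell\lambda_\ell^2\int_0^\infty e^{-\lambda_\ell t}
\Big(c-\frac{c}{1+ct}\Big)dt\approx 22.08 .
\]
By Theorem \ref{ThMA}, no diffusive network with this tracer response reaches
any value above $R^\star(c)$, however many zones it has.

\subsection{Example 2}

Take $f(S)=18S/(8+S)$ and $c=58/15$, which is below $3K/5$. The solution is
$S_2=2$, $S_3=1$, and
\[
R(c)=5.6,\qquad R^\star(c)\approx 5.577 .
\]
The same two networks are now ranked in the opposite order, as Theorem
\ref{ThMonod} requires.

\begin{remark}
The two examples of \cite{RRDR16} fall on either side of the equality case.
The first one has $b=\one$. It is lumpable, and its MRMT model gives the
exact steady output for every rate law. The second one is minimal and is not
a star. Its MRMT model strictly overestimates the consumption for every
nonlinear mass-action rate of order at least one.
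\end{remark}

\section{Conclusion}

Star and series structures play symmetric roles for a conservative tracer,
but not for a reacting solute. At steady state, the star maximizes the
consumption in its equivalence class for mass-action kinetics of order at
least one. It minimizes the consumption for Monod kinetics when
$c\leq 3K/5$. The threshold $p=1$ is exact for power laws, and the threshold
$c=K$ is exact for Monod kinetics when $Da\leq 1$.

For geosciences, this tells on which side a calibrated MRMT model errs, as
long as the medium is described by \eqref{model}. If a contaminant is removed
by an elementary reaction, the predicted outlet concentration is never higher
than the true one, so the prediction is optimistic. If it is degraded with
Monod kinetics and $S_{in}\leq 3K/5$, the prediction is on the safe side.

We have not settled Monod kinetics when $3K/5<c\leq K$ and $Da>1$. We expect
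$R\geq R^\star$ there too, and Lemma \ref{lemX} is the only step of the proof
that does not cover this range. We also do not know whether $R\geq R^\star$
always holds for power laws of order $1/2\leq p<1$, which equivalent network
lies at the other extreme, or whether the comparisons extend to transient
inputs.

\end{document}
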